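\documentclass[11pt,a4paper]{scrartcl}
\usepackage[margin=0.9in,bottom=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{xspace}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\OPT}{\textsc{Opt}\xspace}
\newcommand{\ALG}{\textsc{Alg}\xspace}
\newcommand{\E}{\mathbf{E}}

\title{Polylogarithmic lower bound for randomized \\ buffer reordering in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\vspace{-1.5cm}

\begin{abstract}
We study the reordering buffer problem on a square grid of $n$ points. We prove
that every randomized online algorithm with buffer $k$ has competitive ratio
$\Omega(\sqrt{\log \kappa / \log\log \kappa})$, where $\kappa = \min\{k,n\}$.
The best previously published lower bound for randomized algorithms, in any
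metric space, was $\Omega(\log\log k)$. Our bound withstands resource
augmentation: an online algorithm with buffer $K \geq k$ loses a factor of
$\Omega(\sqrt{\log \kappa / \log((K/k) \cdot \log \kappa)})$ against an offline
algorithm with buffer $k$. Hence, a constant ratio in the plane requires $K/k$
to grow polynomially with $\kappa$, whereas $K = 4k$ is known to suffice on
uniform metrics.
\end{abstract}


\section{Introduction}

An input to the reordering buffer problem is a sequence of requests, each
located at a point of a metric space. An algorithm reads them one by one into a
buffer that holds at most $k$ requests. To make room, it chooses a stored
request and serves it by moving its only server to the requested point. All
requests must eventually be served, and the cost is the length of the server's
route. An online algorithm learns about a request only when it reads it.

The problem was introduced by R\"acke, Sohler and Westermann~\cite{RSW02}, and
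it is well understood on uniform metrics. There, Adamaszek et al.~\cite{ACER11}
gave a deterministic $O(\sqrt{\log k})$-competitive algorithm, together with
lower bounds of $\Omega(\sqrt{\log k / \log\log k})$ for deterministic
algorithms and $\Omega(\log\log k)$ for randomized ones. Avigdor-Elgrabli and
Rabani~\cite{AR13} matched the latter bound, so randomization brings an
exponential improvement. Ratios polynomial in $\log\log k$ are also achievable
on stars whose edge lengths differ by a factor polynomial in $k$~\cite{AIMR15}.

Much less is known for other spaces. For a general metric with $n$ points and
aspect ratio $\Delta$, there is a randomized $O(\log n \cdot \log k)$-competitive
algorithm~\cite{ERW10,ER17} and a deterministic
$O(\log \Delta + \min\{\log n, \log k\})$-competitive one, due to Kohler and
R\"acke~\cite{KR17}. For a line of $n$ equidistant points, Gamzu and
Segev~\cite{GS09} showed an upper bound of $O(\log n)$ and a lower bound of
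$2.154$. To our knowledge, when both algorithms have the same buffer, no
published lower bound for any metric exceeds those for the uniform one. In
particular, these results leave open whether a randomized ratio of
$O(\log\log k)$ is possible in every metric space.

\subsection{Two-stage approach}

Let $\OPT(k)$ denote an optimal offline algorithm with buffer $k$. Englert and
Westermann~\cite{EW05} analyzed the uniform case in two stages. First, they
showed that an online algorithm with buffer $4k$ is $4$-competitive against
$\OPT(k)$. Second, they showed that $\OPT(k)$ pays at most $O(\log k)$ times as
much as $\OPT(4k)$.

The second stage becomes expensive already on a line. Barman, Chawla and
Umboh~\cite{BCU12} showed that shrinking the offline buffer fourfold may
increase the cost $\Omega(k)$ times. Bienkowski et al.~\cite{BBJ18} proved that
shrinking it by any constant factor may cost a factor of
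$\Omega(\min\{k, \log n\})$. These are statements about offline solutions. They
bound online algorithms only when the offline buffer is the larger one, and they
say nothing about the first stage.

\subsection{Online algorithms in the plane (our result)}

We show that in two dimensions the first stage fails as well, and that this
failure yields a new lower bound for equal buffers.

By a \emph{grid of $n$ sites} we mean the set $\{0, \ldots, \sqrt{n}-1\}^2$ with
the $\ell_p$ distance, for any $1 \leq p \leq \infty$. This covers the Euclidean
distance and the shortest-path metric of the grid graph. A randomized algorithm
is \emph{$\rho$-competitive against $\OPT(k)$} if, on every input fixed in
advance, its expected cost is at most $\rho$ times the cost of $\OPT(k)$ plus a
term independent of the input. All logarithms are binary.

\begin{theorem}
\label{thm:main}
Fix a grid of $n \geq 4$ sites and buffer sizes $K \geq k \geq 4$, and let
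$\kappa = \min\{k, n\}$. If a randomized online algorithm with buffer $K$ is
$\rho$-competitive against $\OPT(k)$, then
\[
  \rho = \Omega\left( \sqrt{ \frac{\log \kappa}{\log\left( (K/k) \cdot \log \kappa \right)} } \,\right)
  \enspace.
\]
\end{theorem}

For $K = k \leq n$, the theorem raises the randomized lower bound for the
reordering buffer problem from $\Omega(\log\log k)$ to
$\Omega(\sqrt{\log k / \log\log k})$. Thus, the doubly logarithmic guarantees
of~\cite{AR13,AIMR15} do not extend to general metrics, nor even to planar
graphs or doubling metrics.

For $K = k \geq n$, the theorem gives $\Omega(\sqrt{\log n / \log\log n})$,
while the algorithm of Kohler and R\"acke is $O(\log n)$-competitive on the
grid. In this range, the optimal ratio on the grid is therefore
$(\log n)^{\Theta(1)}$, with or without randomization. We do not determine the
exponent, which lies between $1/2 - o(1)$ and $1$.

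Finally, both lower bounds remain valid if the online buffer is enlarged by a
factor polylogarithmic in $\kappa$. More generally, ratio $\rho$ requires
$K/k \geq \kappa^{\Omega(1/\rho^2)} / \log \kappa$.

Our input consists of nested blocks with requests of many ranks, as do the
inputs of~\cite{BCU12,BBJ18}. Rows of points with geometrically decreasing
spacing were used by Alon and Azar~\cite{AA93} for online Steiner trees in the
plane. At each rank, the online algorithm must choose between a small surcharge
now and the risk of a separate service later. A similar choice drives the
square-root-logarithmic lower bound of Azar et al.~\cite{ACKT20} for set cover
with delay. A nearly logarithmic randomized lower bound is known for
non-clairvoyant service with deadlines on the line~\cite{BBD26}. There, the
adversary can declare a particular pending request urgent. A buffer offers no
such tool, so we hide something else: the moment at which a site stops being
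requested.


\section{Main construction}

The core of the paper is the following lemma. In the next section, we derive
Theorem~\ref{thm:main} from it by choosing the parameter $d$.

\begin{lemma}
\label{lem:main}
Fix integers $K \geq k$ and $d \geq 4$, and let $m = d^2$ and
$R = \lceil 16 \cdot d^3 \cdot K/k \rceil$. Assume that
$(R \cdot d^3)^m \leq \min\{k, \sqrt{n}\}$. If a randomized online algorithm
with buffer $K$ is $\rho$-competitive against $\OPT(k)$ on a grid of $n$ sites,
then $\rho \geq d/176$.
\end{lemma}

Informally, the offline server travels along horizontal tracks. A row of sites
lies next to a bundle of such tracks, and visiting the row makes a track longer
by a fraction of about $1/d$. The row is requested repeatedly, and each
repetition is the last one with probability $1/d$. The offline server visits the
row only after the last repetition, so its average overhead is about $1/d^2$. An
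online server may visit the row every time, or it may come back for the
leftovers in a separate trip. Its overhead is about $1/d$ either way. We run
this game at $d^2$ scales simultaneously.

\paragraph{Sites.}
Let $\lambda_q = d^{2(m+1-q)}$ for $q \in \{0, \ldots, m+1\}$, and let
$L = \lambda_0$. Each vector $a = (a_1, \ldots, a_m) \in \{0, \ldots, R-1\}^m$
is the index of a \emph{cell}, which is the square
$[X(a), X(a)+L) \times [0, L)$, where
\[
  X(a) = 2L \cdot \sum_{j=1}^m a_j \cdot R^{j-1} \enspace.
\]
All cells fit in the grid, as
$2L \cdot R^m = 2 d^{2m+2} \cdot R^m \leq (R d^3)^m \leq \sqrt{n}$.
For $0 \leq q \leq m$ and $t_1, \ldots, t_q \in \{0, \ldots, d-1\}$, define the
height
\[
  Y(t_1, \ldots, t_q) = \sum_{j=1}^q (d + t_j) \cdot \lambda_{j+1} \enspace,
\]
where the empty sum is $0$. The numbers $d + t_j$ are non-zero digits in base
$d^2$, so distinct sequences have distinct heights. Since
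$(2d-1)/(1-d^{-2}) < 2d$, for all $1 \leq q \leq r \leq m$ we have
\begin{equation}
\label{eq:heights}
  \lambda_q / d \;\leq\; Y(t_1, \ldots, t_r) - Y(t_1, \ldots, t_{q-1}) \;<\; 2 \lambda_q / d \enspace.
\end{equation}
In particular, all heights are smaller than $L$. For $q \in \{1, \ldots, m\}$,
the \emph{sites of rank $q$} in cell $a$ are the points
\[
  \bigl( X(a) + i \cdot \lambda_q, \; Y(t_1, \ldots, t_{q-1}) \bigr)
\]
for all integers $0 \leq i < L/\lambda_q$ and all $t_1, \ldots, t_{q-1}$.
Requests appear only at sites that have a rank. We assume that all servers start
at $(0,0)$, which has rank $1$; the starting point affects the costs only by an
additive constant.

\begin{lemma}
\label{lem:distances}
No site has two ranks. Let $v$ be a site of rank $q$, and let $v' \neq v$ be a
site of rank $q'$. The distance between $v$ and $v'$ is at least $\lambda_q/d$.
It is at least $\lambda_q$ if $q' \leq q$ or if the two sites lie in different
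cells.
\end{lemma}

\begin{proof}
Both coordinates of a site of rank at most $q$ are multiples of $\lambda_q$.
By~\eqref{eq:heights}, the height of a site of larger rank, taken modulo
$\lambda_q$, lies in $[\lambda_q/d, \, 2\lambda_q/d)$. As $d \geq 4$, this
height differs from every multiple of $\lambda_q$ by at least $\lambda_q/d$.
Different cells are at least $L$ apart horizontally. All claims follow, because
any $\ell_p$ distance is at least the difference in a single coordinate.
\end{proof}

\paragraph{Blocks.}
The input is a sequence of independent random \emph{phases}. Each phase is a
block of rank $m$, where blocks are time intervals defined recursively. A
\emph{block of rank $q$} has a \emph{label} consisting of pairs
$(a_j, t_j) \in \{0, \ldots, R-1\} \times \{0, \ldots, d-1\}$ for
$q < j \leq m$. A block of rank $0$ is called a \emph{step}. A block of rank
$q \geq 1$ consists of $R d$ \emph{sub-blocks} of rank $q-1$, one for each way
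of extending its label by a pair $(a_q, t_q)$. Only their order is random, so a
phase always contains exactly one block with each label.

Fix a block of rank $q \geq 1$. For $b \in \{0, \ldots, R-1\}$, consider the
cells whose indices have $a_q = b$ and agree with the label of the block on
$a_{q+1}, \ldots, a_m$. Let $S_b$ be the set of all sites of rank $q$ in these
cells. The sets $S_0, \ldots, S_{R-1}$ are disjoint, and each has size
\[
  s_q = (R d)^{q-1} \cdot L / \lambda_q = (R d)^{q-1} \cdot d^{2q} \enspace.
\]
A \emph{batch} on $S_b$ consists of $w_q = \lfloor k / (2 d^3 s_q) \rfloor$
requests at every site of $S_b$. We have
$2 d^3 s_q \leq 2 d^2 R^{m-1} d^{3m} \leq (R d^3)^m \leq k$. Hence $w_q \geq 1$,
and the size of a batch satisfies
\begin{equation}
\label{eq:batch}
  k / (4 d^3) \;\leq\; w_q \cdot s_q \;\leq\; k / (2 d^3) \enspace.
\end{equation}

The block executes its sub-blocks in two \emph{sweeps}.
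\begin{enumerate}
\item The first sweep consists of $R$ \emph{bursts}, for
$b = 0, \ldots, R-1$ in this order. Burst $b$ executes the sub-blocks
$(b,0), (b,1), \ldots$, and a new batch on $S_b$ arrives in the first step of
each of them. After sub-block $(b,t)$ with $t < d-1$, an independent coin is
tossed, which ends the burst with probability $1/d$. After sub-block $(b,d-1)$,
the burst always ends.
\item The second sweep executes all remaining sub-blocks in lexicographic order.
No requests at sites of rank $q$ arrive during this sweep.
\end{enumerate}
All requests of a step arrive at its beginning, in an arbitrary fixed order.

We say that burst $b$ above has rank $q$. A \emph{task} is a pair consisting of
such a burst and a site of $S_b$, and its \emph{weight} is $\lambda_q$. We
measure all costs in terms of
\[
  Z = L \cdot (R d)^m \enspace,
\]
which is $L$ times the number of steps in a phase. A phase contains
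$R \cdot (Rd)^{m-q}$ bursts of rank $q$, so the total weight of its tasks is
\begin{equation}
\label{eq:weight}
  \sum_{q=1}^m R \cdot (Rd)^{m-q} \cdot s_q \cdot \lambda_q
  = \sum_{q=1}^m Z / d = d \cdot Z \enspace.
\end{equation}


\subsection{Upper bound on the cost of the offline algorithm}

We allow all algorithms to serve requests before their buffers are full. This
does not change the optimal cost, as services can be postponed without changing
their order.

\begin{lemma}
\label{lem:offline}
For any outcome of the coin tosses, an offline algorithm with buffer $k$ can
serve a phase at cost at most $11 \cdot Z$, starting and ending at $(0,0)$ with
an empty buffer.
\end{lemma}

\begin{proof}
We describe a route made of horizontal and vertical segments. In the step with
label $(a_j,t_j)_{j=1}^m$, the server waits at the corner $(X(a),0)$ until the
requests of this step have arrived. It then goes up to height
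$Y(t_1, \ldots, t_m)$, crosses cell $a$ horizontally, and returns to the corner.
This costs at most $4L$ per step, and thus at most $4Z$ in total.

While crossing the cell, the server makes detours. For each $q$, it checks
whether the current step lies in the last sub-block of a burst of rank $q$. If
so, it makes a vertical detour to every site of rank $q$ at height
$Y(t_1, \ldots, t_{q-1})$ in this cell, and serves all requests pending there.
Within the last sub-block of the burst, each value of $(a_j,t_j)_{j<q}$ occurs
in exactly one step. Hence, there is exactly one detour for each task of the
burst, and it takes place after the last batch of the burst has arrived.
By~\eqref{eq:heights}, a detour costs at most $4/d$ times the weight of its
task. By~\eqref{eq:weight}, all detours together cost at most $4Z$.

It follows that all batches of a burst are served by the end of that burst. At
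any time, the buffer thus holds at most $d$ batches of each rank.
By~\eqref{eq:batch}, these amount to at most $m \cdot d \cdot k/(2d^3) = k/2$
requests, so the solution is feasible.

It remains to move between the corners. The \emph{home} of a block of rank $q$
is the corner of the cell $(0, \ldots, 0, a_{q+1}, \ldots, a_m)$, and the server
starts and ends each block at its home. For $q \geq 1$, the home of sub-block
$(b,t)$ lies $2L \cdot b \cdot R^{q-1}$ to the right of the home of the block.
In each of the two sweeps, the server visits such homes from left to right and
then returns, paying at most $4L \cdot R^q$. The total cost of these moves is at
most
\[
  \sum_{q=1}^m (Rd)^{m-q} \cdot 8L \cdot R^q = 8Z \cdot \sum_{q=1}^m d^{-q} \leq 3Z \enspace.
\]
Adding the three parts gives the claimed bound.
\end{proof}


\subsection{Lower bound on the cost of an online algorithm}

Fix a deterministic online algorithm \ALG with buffer $K$. By the triangle
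inequality, we may assume that it moves directly from each served request to the
next one. The \emph{cost of a service} is the length of the move that precedes
it.

We attribute each service to the step containing the most recently read request.
Services performed after \ALG learns that the input has ended are attributed to
no step. Consequently, the services in a step are determined by the requests
that arrive in this step and earlier.

Fix a phase, and let $C$ be the total cost of the services in its steps. We make
no assumption on the contents of the buffer at the beginning of the phase. We
call a task $(B,v)$
\begin{itemize}
\item \emph{prompt} if \ALG serves some request at $v$ during the last sub-block
of the burst $B$;
\item \emph{late} if it is not prompt, but \ALG serves some request at $v$
during a later burst of the same sweep;
\item \emph{stored} otherwise.
\end{itemize}
We bound the total weight of each type separately.

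\begin{lemma}
\label{lem:stored}
The total weight of stored tasks is at most $d \cdot Z / 4$.
\end{lemma}

\begin{proof}
Fix a block of rank $q \geq 1$. Its $R$ bursts have $R \cdot s_q$ tasks, all at
different sites. If such a task $(B,v)$ is stored, then the $w_q$ requests at
$v$ from the last batch of $B$ are still in the buffer when the first sweep of
the block ends. By~\eqref{eq:batch} and the choice of $R$, the number of stored
tasks is therefore at most
\[
  K / w_q \leq 4 d^3 \cdot (K/k) \cdot s_q \leq R \cdot s_q / 4 \enspace.
\]
So at most a quarter of the tasks of these bursts are stored. Summing over all
blocks and applying~\eqref{eq:weight} completes the proof.
\end{proof}

Next, we show that a trip for the leftovers of one rank is of no use for the
leftovers of another.

\begin{lemma}
\label{lem:late}
The total weight of late tasks is at most $C + Z/d^2$.
\end{lemma}

\begin{proof}
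For each late task, mark one service that makes it late. The site and the step
of a marked service determine its task. Indeed, the site determines the rank
$q$, the step determines the block of rank $q$, and the cell of the site
determines the burst within this block. Hence, different late tasks have
different marked services, and marked services in the same step take place at
different sites.

Consider two marked services in the same step, at sites $v$ and $v'$ of ranks
$q \leq q'$. We claim that the distance between these sites is at least
$\lambda_q$, the larger of the two weights. For $q = q'$, this follows from
Lemma~\ref{lem:distances}. For $q < q'$, we compare the coordinate $a_{q'}$ of
their cells with the coordinate $a_{q'}$ in the label of the step.
\begin{itemize}
\item For the cell of $v$, the two values are equal. This is because the burst
of its task belongs to the current block of rank $q$, whose label fixes
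$a_{q'}$.
\item For the cell of $v'$, the value is smaller than in the label of the step.
This is because the step lies in a later burst of the same sweep.
\end{itemize}
Thus $v$ and $v'$ lie in different cells, and the claim follows again from
Lemma~\ref{lem:distances}.

Therefore, the weight corresponding to any marked service, except the first one
in its step, is at most the distance traveled since the previous marked service.
These weights sum to at most $C$. The first marked services of all steps
contribute at most $(Rd)^m \cdot \lambda_1 = Z/d^2$.
\end{proof}

The last bound is the only one that uses the fact that \ALG is online.

\begin{lemma}
\label{lem:prompt}
The expected total weight of prompt tasks is at most
$(9/16) \cdot d \cdot Z + \E[C]$.
\end{lemma}

\begin{proof}
Fix a burst $B$ of rank $q$, identified by the label of its block and by its
number $b$. For $t \in \{0, \ldots, d-2\}$, let $A_{B,t}$ be the number of
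services of non-zero cost that \ALG performs at sites of $S_b$ during sub-block
$(b,t)$ of this burst. We set $A_{B,t} = 0$ if the burst ends before this
sub-block. If the burst does reach the sub-block, then \ALG serves requests at
no more than $A_{B,t} + 1$ different sites of $S_b$ during it. The additional
one accounts for the position of the server when the sub-block begins.

The value of $A_{B,t}$ is determined before the coin that follows sub-block
$(b,t)$ is tossed. This coin makes the sub-block the last one of the burst with
probability $1/d$, independently of the past. Moreover, the burst reaches
sub-block $(b,d-1)$ with probability $(1-1/d)^{d-1} \leq 1/2$, and in that case
we count all its tasks as prompt. The expected number of prompt tasks of $B$ is
thus at most
\[
  \frac{s_q}{2} + \frac{1}{d} \cdot \sum_{t=0}^{d-2} \bigl( \E[A_{B,t}] + 1 \bigr)
  \;\leq\; \frac{9}{16} \cdot s_q + \frac{1}{d} \cdot \sum_{t=0}^{d-2} \E[A_{B,t}] \enspace,
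\]
where we used $s_q \geq d^2 \geq 16$.

We multiply this bound by $\lambda_q$ and sum over all bursts.
By~\eqref{eq:weight}, the first terms sum to $(9/16) \cdot d \cdot Z$. For the
second terms, observe that a service is counted in at most one variable
$A_{B,t}$, because its site determines $q$ and its step then determines $B$ and
$t$. By Lemma~\ref{lem:distances}, a service of non-zero cost at a site of rank
$q$ costs at least $\lambda_q/d$. Hence, the second terms sum to at most
$\E[C]$.
\end{proof}

The key lemma follows by putting these bounds together.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Every task is stored, late or prompt. By~\eqref{eq:weight} and
Lemmas~\ref{lem:stored}, \ref{lem:late} and~\ref{lem:prompt},
\[
  d \cdot Z \;\leq\; \frac{1}{4} \cdot d \cdot Z + \frac{9}{16} \cdot d \cdot Z + \frac{Z}{d^2} + 2 \cdot \E[C] \enspace.
\]
As $1/d^2 \leq d/16$, we obtain $\E[C] \geq d \cdot Z / 16$.

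Consider now the random input consisting of $T$ phases. Every deterministic
online algorithm with buffer $K$ pays at least $T \cdot d \cdot Z/16$ for it in
expectation. The same holds for a randomized algorithm, by averaging over its
random choices. Hence, there is a fixed input of $T$ phases on which the
expected cost of the randomized algorithm is at least $T \cdot d \cdot Z/16$. By
Lemma~\ref{lem:offline}, $\OPT(k)$ pays at most $11 \cdot T \cdot Z$ for this
input. Since $T$ can be arbitrarily large, $\rho \geq d/176$.
\end{proof}


\section{Lower bound for arbitrary buffer and grid sizes}

It remains to pick a large value of $d$ that satisfies the assumption of
Lemma~\ref{lem:main}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma = (K/k) \cdot \log \kappa$ and $\mu = \log \kappa / \log \gamma$, so
that our goal is to show $\rho = \Omega(\sqrt{\mu})$. Since $\kappa \geq 4$, we
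have $\gamma \geq 2$ and $\mu \leq \log \kappa$. Let
$d = \lfloor \sqrt{\mu}/4 \rfloor$. There are two cases.
\begin{enumerate}
\item If $d < 4$, then $\mu = O(1)$, and it is enough to observe that
$\rho \geq 1$. To this end, take a long sequence of groups of $K+1$ identical
requests, placed alternately at two adjacent sites. An algorithm with buffer $K$
has to serve a request of each group before it finishes reading that group.
Hence, up to an additive constant, it pays at least $1$ per group, while
$\OPT(k)$ pays at most $1$ per group.

\item If $d \geq 4$, define $m$ and $R$ as in Lemma~\ref{lem:main}. Then
$m = d^2 \leq \mu/16 \leq (\log \kappa)/16$, which gives
\[
  R \cdot d^3 \;\leq\; 17 \cdot d^6 \cdot K/k \;\leq\; (\log \kappa)^3 \cdot K/k \;\leq\; \gamma^3 \enspace.
\]
Consequently,
\[
  (R \cdot d^3)^m \;\leq\; \gamma^{3\mu/16} \;=\; \kappa^{3/16} \;\leq\; \min\{k, \sqrt{n}\} \enspace.
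\]
Lemma~\ref{lem:main} applies and yields $\rho \geq d/176$.
\end{enumerate}
In either case, $\rho = \Omega(\sqrt{\mu})$.
\end{proof}


\end{document}
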